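# Independent Natural Policy Gradient Converges Faster Than $1/k$ in Every Markov Potential Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze independent natural policy gradient (NPG) with exact policy evaluation in finite Markov potential games. Sun et al. proved that the time-averaged Nash equilibrium (NE) gap is $O(1/K)$ when stationary policies are isolated and a suboptimality gap has a positive limit. We remove these assumptions and strengthen the conclusion. In every game and from every softmax initialization, the NE-gap of the $k$-th iterate itself is $O(k^{-1-\alpha})$. The exponent $\alpha>0$ is explicit and depends only on the numbers of agents, states and actions. The multiplicative constant depends on the instance and is not explicit. An example shows that no positive $\alpha$ works for all numbers of agents.

## 1 Introduction

In multi-agent reinforcement learning, each agent faces an environment that changes as the others learn. Markov potential games (MPGs) make this interaction tractable, because a single function records the gain from every unilateral change of policy. Independent NPG is a basic algorithm for these games: each agent reweights its own actions by their current advantages.

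The known rates for this algorithm require a nondegenerate game. They assume isolated stationary policies and involve a lower bound $c$ on the probability of the currently best actions. The fastest of them, due to Sun et al. [1], also needs the difference $\delta^k$ between the best and second-best advantages to have a limit $\delta^*>0$. This can fail with two agents and two actions. These rates also concern the time average of the NE-gap, so they do not give the same rate for the policy currently in use.

**Table 1.** Dependence of the iteration complexity on $\epsilon$ for a fixed instance.

| Algorithm | Criterion | Iterations | Assumptions |
|---|---|---|---|
| Projected methods [2, 3, 4] | average or best iterate | $O(\epsilon^{-2})$ | finite distribution mismatch |
| NPG [5, 6] | average | $O(\epsilon^{-2})$ | exploration, isolated stationary policies |
| NPG [1] | average | $O(\epsilon^{-1})$ | the same, and $\delta^*>0$ |
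| NPG (Theorem 3.6) | average | $O(\epsilon^{-1})$ | none |
| NPG (Theorem 3.6) | last iterate | $O(\epsilon^{-1/(1+\alpha)})$ | none |

**Contributions.** We prove that unmodified independent NPG has last-iterate NE-gap $O(k^{-1-\alpha})$ in every finite MPG. The gaps are therefore summable, and the ergodic $O(1/K)$ rate holds unconditionally. The admissible step sizes depend only on the discount factor and the range of the potential, and include the step size of [1].

Section 3.1 presents the argument for potential games, and Section 3.2 treats MPGs. Section 3.3 explains what replaces $c$ and $\delta^*$. Section 4 bounds the possible exponent. Proofs of the lemmas are in the appendices.

### 1.1 Related Literature

**Markov Potential Games.** Projected gradient methods were analyzed in [2, 3, 4]. For NPG, asymptotic convergence [7] and rates [1, 5, 6] were obtained for games with isolated stationary policies. Alatur, Barakat and He [6] left open the removal of this assumption and of $c$. In static games, other guarantees come from changing the algorithm, through entropy regularization [8] or asynchronous regret matching [9].

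**Multiplicative Updates in Games.** Anagnostides et al. proved exponential lower bounds for multiplicative weights in potential games [10]. They also showed that follow-the-regularized-leader can fail to approach stationarity on smooth objectives, because the gradient of an inactive coordinate can keep changing sign [11]. This is the obstacle we must exclude, at a scale finer than $1/k$.

**Analytic Gradient Dynamics.** Square-root coordinates for replicator dynamics are classical [12], as are convergence proofs by the Łojasiewicz inequality [13, 14]. See [15] for Bregman methods. Part (a) of Lemmas 3.2 and 3.5 is an application of these techniques.

The non-oscillation conjecture for gradient flows (see [16]) was recently proved by Y. Ding [17] and extended by Do, Jentzen and Kuckuck [18]. Those theorems concern exact continuous trajectories and do not apply to NPG iterates. Appendix D proves a version that tolerates discretization error. Its plan, its two derivative lemmas, its curved coordinates, and the idea of extending one-way levels from spheres to balls are due to Ding.

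## 2 Problem Formulation

The game has $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel, rewards $r_i(s,\mathbf a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Policies are products $\pi(\mathbf a|s)=\prod_i\pi_i(a_i|s)$.

We write $V_i^\pi$, $Q_i^\pi$ and $A_i^\pi=Q_i^\pi-V_i^\pi$ for the discounted value, action-value and advantage functions. The normalized discounted visitation distribution from $\mu$ is $d_\mu^\pi\ge(1-\gamma)\mu$. The marginalized advantage is
$$\bar A_i^\pi(s,a)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}A_i^\pi(s,a,a_{-i}).$$

**Definition 2.1** ([3]). The game is an MPG if there is a reward $\phi(s,\mathbf a)\in[0,\phi_{\max}]$ whose value function $\Phi^\pi$ satisfies
$$V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s)=\Phi^{\pi_i',\pi_{-i}}(s)-\Phi^\pi(s)\quad\text{for all }i,s,\pi,\pi_i'.$$

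The initial policy is any softmax policy, that is, any policy with full support. Throughout,
$$D=|\mathcal S|\sum_i|\mathcal A_i|,\qquad \alpha=(6n|\mathcal S|)^{-D}.$$
Constants may depend on the game, the step size and the initial policy, but not on the iteration.

### 2.1 Optimality Conditions

A policy is an NE when
$$\text{NE-gap}(\pi)=\max_{i,\pi_i'}\big[V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)\big]$$
vanishes. For any reward, the performance difference lemma [19] states that
$$V^{\pi'}(\mu)-V^\pi(\mu)=\frac1{1-\gamma}\sum_sd_\mu^{\pi'}(s)\,\mathbb E_{\mathbf a\sim\pi'(\cdot|s)}A^\pi(s,\mathbf a).\tag{1}$$
Hence, for every $\rho$,
$$\text{NE-gap}(\pi)\le\frac1{1-\gamma}\max_{i,s,a}\bar A_i^\pi(s,a).\tag{2}$$

## 3 Main Results

### 3.1 Warm-Up: Potential Games

A potential game is the case $|\mathcal S|=1$, $\gamma=0$. Write $A_i^k(a)$ for the marginalized advantage at iteration $k$, and $\phi(\pi)=\mathbb E_\pi\phi$.

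**Algorithm Update.** All agents simultaneously set
$$\pi_i^{k+1}(a)=\pi_i^k(a)\exp(\eta A_i^k(a))/Z_i^k,$$
where $Z_i^k$ normalizes. Put $G_k=\big(\sum_{i,a}\pi_i^k(a)A_i^k(a)^2\big)^{1/2}$. Advantages are bounded and have mean zero, so
$$1\le Z_i^k\le1+CG_k^2.\tag{3}$$

**Lemma 3.1.** If $0<\eta\le1/\phi_{\max}$, then $\phi(\pi^{k+1})-\phi(\pi^k)\ge\frac\eta4G_k^2$.

The quantity $G_k$ barely registers a good action of very small probability. Part (b) of the next lemma handles such actions.

**Lemma 3.2.** Let $0<\eta<1/\phi_{\max}$.

(a) The policies converge, and $\sum_{j\ge k}G_j=O(k^{-\alpha})$.

(b) For every $i$ and $a$, the sequence $k^{1+\alpha}A_i^k(a)$ has a limit in $[-\infty,+\infty]$.

**Theorem 3.3.** In every potential game, NPG with $0<\eta<1/\phi_{\max}$ satisfies $\text{NE-gap}(\pi^k)=O(k^{-1-\alpha})$.

*Proof.* By (2), it suffices to show that no limit in Lemma 3.2(b) is $+\infty$. Suppose that $k^{1+\alpha}A_i^k(a)\to+\infty$. Then $A_i^k(a)>0$ from some $k_0$ on, and for $k\ge k_0$,
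$$\pi_i^k(a)\ge\pi_i^{k_0}(a)\prod_{j\ge k_0}(Z_i^j)^{-1}=:p.$$
By (3) and Lemma 3.2(a), $p>0$. Thus $A_i^k(a)\le G_k/\sqrt p$, which gives $\sum_{j\ge k}A_i^j(a)=O(k^{-\alpha})$. But our supposition implies $k^\alpha\sum_{j\ge k}A_i^j(a)\to\infty$. ∎

### 3.2 General Markov Potential Games

**Algorithm Update.** With $\beta=\eta/(1-\gamma)$, the update of [1, 5] is
$$\pi_i^{k+1}(a|s)=\pi_i^k(a|s)\exp\big(\beta\bar A_i^{\pi^k}(s,a)\big)/Z_{is}^k.\tag{4}$$
Now put $G_k^2=\sum_{i,s,a}\pi_i^k(a|s)\bar A_i^{\pi^k}(s,a)^2$. Inequality (3) holds for each $Z_{is}^k$. Let $\mu$ be uniform on $\mathcal S$, and assume that
$$0<\eta<(1-\gamma)^2/\phi_{\max}.\tag{5}$$

**Lemma 3.4.** $\Phi^{\pi^{k+1}}(\mu)-\Phi^{\pi^k}(\mu)\ge\frac{\beta}{4|\mathcal S|}G_k^2$.

**Lemma 3.5.** (a) The policies converge, and $\sum_{j\ge k}G_j=O(k^{-\alpha})$.

(b) For every $i,s,a$, the sequence $k^{1+\alpha}\bar A_i^{\pi^k}(s,a)$ has a limit in $[-\infty,+\infty]$.

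**Theorem 3.6.** Consider any finite MPG, any initial policy with full support, and any step size satisfying (5). The iterates (4) converge to an NE. There are finite constants $C,C'$ such that, for every $\rho$ and all $k,K\ge1$,
$$\text{NE-gap}(\pi^k)\le\frac C{k^{1+\alpha}},\qquad\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{C'}K.$$

*Proof.* Apply the proof of Theorem 3.3 to each triple $(i,s,a)$, using Lemma 3.5. It shows that $k^{1+\alpha}\bar A_i^{\pi^k}(s,a)$ is bounded above. Now (2) gives the first bound, and summation gives the second. The limit policy is an NE because the NE-gap is continuous. ∎

**Comparison of Convergence Rates.** For $\eta=(1-\gamma)^2/(2\sqrt n\,\phi_{\max})$, the main theorem of [1] bounds the average gap by
$$\frac{2M\phi_{\max}}{K(1-\gamma)}\Big(1+\frac{2\sqrt n\,\phi_{\max}}{c\,\delta_K(1-\gamma)}\Big),\tag{6}$$
where $\delta_K=\min_{k<K}\delta^k$ and $M=\sup_{\pi,s}1/d_\rho^\pi(s)$. Theorem 3.6 gives order $1/K$ with no condition on $M$, $c$, $\delta_K$ or the stationary policies, and a strictly faster order for the last iterate. The improvement concerns the order and the hypotheses. Our constants are not explicit, so we do not claim that $C'/K$ is numerically smaller than (6).

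### 3.3 Dispensing with the Suboptimality Gap

In [1], $c$ and $\delta^k$ bound the NE-gap by a multiple of the one-step increase of the potential. Our proof makes no such comparison. The role of $\delta^*$ passes to Lemma 3.5(a), which sums $G_k$ itself and not only its square. The role of $c$ passes to Lemma 3.5(b). An action whose advantage exceeds every multiple of $k^{-1-\alpha}$ infinitely often must eventually have positive advantage at every step, and then its probability stays bounded below.

## 4 A Degenerate Example

**Proposition 4.1.** Let $n\ge2$, $\mathcal A_i=\{0,1\}$ and $r_i=\phi=1-\prod_ja_j$. From the uniform policy, NPG with any $\eta>0$ satisfies
$$\text{NE-gap}(\pi^k)\sim\big((n-1)\eta k\big)^{-1-\frac1{n-1}},\qquad\delta^k\sim\frac1{(n-1)\eta k}.$$

*Proof.* By symmetry, all agents play action $1$ with the same probability $p_k$. Then $\delta^k=p_k^{n-1}$ and the NE-gap is $p_k^n$. The odds $z_k=(1-p_k)/p_k$ satisfy $z_{k+1}=z_k\exp(\eta p_k^{n-1})$. Hence $p_k\downarrow0$ and $z_{k+1}^{n-1}-z_k^{n-1}\to(n-1)\eta$. Both claims follow. ∎

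So any exponent $\alpha$ valid for all $n$-agent games is at most $1/(n-1)$. In this example, expression (6) does not tend to zero.

## 5 Conclusion and Discussion

Independent NPG has summable NE-gaps and a last-iterate rate faster than $1/k$ in every finite MPG. The constant in this rate can be very large, as the lower bounds of [10] indicate, and our proof does not estimate it. The best exponent for games of a given size remains open, as does the case of sampled advantages.

## A Proofs for Potential Games in Section 3.1

*Proof of Lemma 3.1.* Let $S(\mathbf a)=\sum_iA_i^k(a_i)$, and let $\mathbb E_\theta$ refer to the product law proportional to $\pi^ke^{\theta S}$. Put $g(\theta)=\mathbb E_\theta\phi$ and $V(\theta)=\operatorname{Var}_\theta S$. Since $A_i^k(a_i)=\mathbb E_0[\phi\mid a_i]-\mathbb E_0\phi$, we have $g'(0)=V(0)=G_k^2$. Also,
$$g''(\theta)=\mathbb E_\theta\big[\phi\,\big((S-\mathbb E_\theta S)^2-V(\theta)\big)\big]\ge-\phi_{\max}V(\theta).$$
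The derivative $V'$ is the sum of the third central moments of the independent summands of $S$. Each summand has range at most $\phi_{\max}$, so $V'\le\phi_{\max}V$ and $V(\theta)\le e^{\theta\phi_{\max}}G_k^2$. With $x=\eta\phi_{\max}\le1$, integrating twice gives
$$g(\eta)-g(0)\ge\Big(\eta-\frac{e^x-1-x}{\phi_{\max}}\Big)G_k^2\ge(3-e)\eta G_k^2\ge\frac\eta4G_k^2.\qquad∎$$

Lemma 3.2 is the case $|\mathcal S|=1$, $\gamma=0$ of Lemma 3.5.

## B Proofs for Markov Potential Games in Section 3.2

Let $Q_\phi^\pi$ and $A_\phi^\pi$ refer to the reward $\phi$, and put $\bar q=\phi_{\max}/(1-\gamma)$. Then $0\le Q_\phi^\pi\le\bar q$, and (5) says that $\beta\bar q<1$.

*Proof of Lemma 3.4.* Let agent $i$ deviate to action $a$ at state $s$ only. Applying (1) from $s$ to both sides of Definition 2.1 shows that $\bar A_i^\pi(s,a)$ is also the marginalization of $A_\phi^\pi$. So at each state, (4) is the static update with step $\beta$ for the common payoff $Q_\phi^{\pi^k}(s,\cdot)$. Apply Lemma 3.1 at each state, and then (1) with $d_\mu^{\pi^{k+1}}(s)\ge(1-\gamma)/|\mathcal S|$. ∎

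*Proof of Lemma 3.5.*

**Step 1: square-root coordinates.** For $y\in\mathbb R^D$ with nonzero blocks $y_{is}$, define $\pi(y)$ by $\pi_i(a|s)=y_{isa}^2/|y_{is}|^2$, and put $\Phi(y)=\Phi^{\pi(y)}(\mu)$. Multiply the Bellman equation at $s$ by $\prod_i|y_{is}|^2$ and apply Cramer's rule. This writes $\Phi$ as a ratio of polynomials of degree at most $2n|\mathcal S|$, with nonvanishing denominator.

The points $y^k=\sqrt{\pi^k}$ lie on a product $\mathbb S$ of unit spheres. On $\mathbb S$, (1) gives
$$\partial_{isa}\Phi=\frac{2d_\mu^\pi(s)}{1-\gamma}\,y_{isa}\bar A_i^\pi(s,a),\tag{7}$$
so $|\nabla\Phi(y^k)|\asymp G_k$. Put $f=\lim_k\Phi(y^k)-\Phi$. Taking square roots in (4) and using (3), we get
$$y^{k+1}=y^k-\Lambda(y^k)\nabla f(y^k)+O(G_k^2).\tag{8}$$
Here $\Lambda$ is diagonal, with the positive analytic entries
$$\Lambda_{isa}=\frac{1-\gamma}{2d_\mu^\pi(s)}\cdot\frac{e^{\beta A/2}-1}{A},\qquad A=\bar A_i^\pi(s,a),$$
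where the last fraction equals $\beta/2$ at $A=0$.

**Step 2: part (a).** By [20], near any of its zeros a polynomial $p$ of degree at most $m\ge2$ in $D$ variables satisfies $|p|^{1-1/R}\le C|\nabla p|$, where $R=m(3m-3)^{D-1}$. For $m=2n|\mathcal S|$ we have
$$\theta:=\frac{1+\alpha}{1+2\alpha}\ge1-\frac1R.$$
Apply this to the numerator of $f$. Since $\theta<1$, the quotient rule and compactness give $|f|^\theta\le C|\nabla f|$ at all points of $\mathbb S$ where $|f|$ is small.

Write $f_k=f(y^k)\ge0$. If some $f_k=0$, then $G_k=0$, all advantages vanish from then on, and the lemma is trivial. Otherwise, for large $k$, Lemma 3.4 gives $f_k^{2\theta}\le C(f_k-f_{k+1})$ and, by concavity, $G_k\le C(f_k^{1-\theta}-f_{k+1}^{1-\theta})$. By the first inequality, $f_k^{1-2\theta}$ grows at least linearly. Therefore
$$f_k=O(k^{-1-2\alpha}),\qquad\sum_{j\ge k}G_j=O(k^{-\alpha}).\tag{9}$$
By (8), $|y^k-y^*|=O(k^{-\alpha})$ for a critical point $y^*$ of $f$.

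**Step 3: $\Lambda^{-1}-\nabla^2f$ is positive definite at $y^*$.** Stars denote quantities at $y^*$. By (7), $y_{isa}^*\bar A_i^*(s,a)=0$. By (1),
$$\Phi(y)-\Phi(y^*)=\sum_s\frac{d_\mu^{\pi(y)}(s)}{(1-\gamma)\prod_i|y_{is}|^2}\sum_{\mathbf a}A_\phi^*(s,\mathbf a)\prod_iy_{isa_i}^2.$$
At $y=y^*+\xi$, the inner sum has no constant or linear term in $\xi$. Hence
$$\xi^\top\nabla^2\Phi(y^*)\xi=\sum_s\frac{2d_\mu^*(s)}{1-\gamma}\Big[\sum_{i,a}\xi_{isa}^2\bar A_i^*(s,a)+2\sum_{i\ne j}\mathbb E[A_\phi^*\zeta_i\zeta_j]\Big],$$
where $\mathbf a\sim\pi^*(\cdot|s)$ and $\zeta_i=\xi_{isa_i}/y_{isa_i}^*$.

Since $\mathbb E[A_\phi^*\mid a_i]=0$ almost surely, we may center each $\zeta_i$. By independence, we may then replace $A_\phi^*$ by $Q_\phi^*$. Thus
$$\sum_{i\ne j}\mathbb E[A_\phi^*\zeta_i\zeta_j]=\mathbb E\Big[Q_\phi^*\Big(\big(\textstyle\sum_i\zeta_i\big)^2-\sum_i\zeta_i^2\Big)\Big]\ge-\bar q\sum_{i,a:\,y_{isa}^*>0}\xi_{isa}^2.$$
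So $\Lambda^{-1}+\nabla^2\Phi$ dominates a diagonal matrix. Up to positive factors, its entries are $2/\beta-2\bar q$ on the support of $\pi^*$, and $Ae^{\beta A/2}/(e^{\beta A/2}-1)$ off it. All are positive.

**Step 4: an interpolating curve.** In the spirit of backward error analysis [21], we absorb the leading discretization error into the metric. Near $y^*$, let
$$P=\int_0^1(\Lambda^{-1}-s\nabla^2f)^{-1}\,ds.$$
By Step 3, $P$ is analytic, symmetric and positive definite. Let $\mathrm{Fl}_s$ be the flow of $-P\nabla f$. By Grönwall's inequality, $|\nabla f(\mathrm{Fl}_sy^k)|\asymp G_k$ for $|s|\le1$ and large $k$.

Freeze $P$, $\Lambda$ and $H=\nabla^2f$ at $y^k$. The displacement $z(s)=\mathrm{Fl}_sy^k-y^k$ satisfies $\dot z=-P(\nabla f(y^k)+Hz)+O(G_k^2)$. The matrix $B=\Lambda H$ is diagonalizable with real eigenvalues less than $1$, and
$$P=\int_0^1(I-sB)^{-1}ds\,\Lambda,\qquad PH=-\log(I-B).$$
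For a scalar $b<1$, we have $\int_0^1(1-b)^sds\cdot\int_0^1(1-sb)^{-1}ds=1$. Consequently,
$$z(1)=-\int_0^1e^{-sPH}ds\;P\nabla f(y^k)+O(G_k^2)=-\Lambda\nabla f(y^k)+O(G_k^2).$$
By (8), $y^{k+1}=\mathrm{Fl}_1y^k+O(G_k^2)$.

Take a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$, and set
$$y(k+s)=(1-\chi(s))\,\mathrm{Fl}_sy^k+\chi(s)\,\mathrm{Fl}_{s-1}y^{k+1}.$$
The two trajectories are $O(G_k^2)$ apart. So $y(t)$ is a smooth curve through the late iterates, and
$$\dot y=-P(y)\nabla f(y)+O(|\nabla f(y)|^2).\tag{10}$$
For large $t$, it follows that $|\nabla f(y)|^2\le-C\frac d{dt}f(y)$. By (9), $0<f(y(t))=O(t^{-1-2\alpha})$ and $|y(t)-y^*|=O(t^{-\alpha})$.

**Step 5: part (b).** By the Janet–Cartan theorem [22], every analytic Riemannian metric has a local analytic isometric embedding in a Euclidean space. Let $\iota$ be one for $P^{-1}$, with $\iota(y^*)=0$. Let $\Pi$ be the nearest-point projection onto its image, followed by $\iota^{-1}$. Then $\Pi$ is analytic near $0$, and $\nabla(f\circ\Pi)=D\iota\,P\nabla f$ on the image.

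Add a clock coordinate $v$, and put
$$x(t)=(\iota(y(t)),1/t),\qquad\hat f(x',v)=f(\Pi x')+v^3/3,\qquad\varrho(x',v)=\min(|v|,1)^{1+\alpha}.$$
By (10), $|\dot x+\nabla\hat f(x)|\le-C_1\frac d{dt}f(y)$ for some $C_1$. For $v>0$, define
$$E(x',v)=C_1\big(v^{-1-\alpha}f(\Pi x')+C_2v^\alpha\big).$$
Since $t^\alpha f(y(t))=O(t^{-1-\alpha})$, a large $C_2$ ensures that $|\dot x+\nabla\hat f(x)|\le-\varrho(x)\frac d{dt}E(x)$. Along the curve, $E\to0$ and
$$\varrho|\nabla E|=O(|\nabla f|+tf+t^{-2\alpha})\to0.$$
Restrict $E$ to $\{|E|<1\}$ in a small box. As $\alpha$ is rational, $E$ and $\varrho$ are definable in the sense of Appendix D. Also $|x(t)|=O(t^{-\alpha})$.

Theorem D.1 now gives a tame map $\tilde x=(\tilde x',\tilde v)$ with $|x-\tilde x|=o(t^{-1-\alpha})$. Let $g(y)=\bar A_i^{\pi(y)}(s,a)$, which is analytic. By tameness, $g(\Pi\tilde x')/\tilde v^{1+\alpha}$ has a limit in $[-\infty,\infty]$. Since $k\tilde v(k)\to1$ and $g(y^k)=g(\Pi\tilde x'(k))+o(k^{-1-\alpha})$, the sequence $k^{1+\alpha}g(y^k)$ has the same limit. ∎

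## C Extension to the General MPG Formulation

In [2, 4], the potential $\Phi^\pi(s)$ need not be the value function of a reward.

**Theorem C.1.** For every MPG in this sense there are $\eta_0,\alpha'>0$ such that the conclusions of Theorem 3.6 hold for $0<\eta<\eta_0$, with $\alpha'$ in place of $\alpha$.

*Proof.* Changing one agent at a time writes $\Phi(y)$ as a constant plus a sum of differences of value functions. So $\Phi$ is analytic near $\mathbb S$, and (7) and (8) hold. Uniformly in $\eta\le1$, the entries of $\Lambda$ are of order $\beta$, and the remainder in (8) is $O(\beta^2G_k^2)$. For small $\eta$, Taylor's formula therefore gives $\beta G_k^2\le C(\Phi(y^{k+1})-\Phi(y^k))$, and $\Lambda^{-1}+\nabla^2\Phi$ is positive definite on $\mathbb S$. These facts replace Lemma 3.4 and Step 3. In Step 2, the Łojasiewicz inequality for analytic functions supplies $\theta=(1+\alpha')/(1+2\alpha')$ for some rational $\alpha'\in(0,1]$. The rest is unchanged. ∎

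## D Supporting Lemmas: Non-Oscillation with Errors

The notation here is independent of the game. We follow the strategy of Ding [17], without assuming any of that paper's results.

*Definable* means globally subanalytic. We use the standard properties of this class [23]:

- closure under first-order definitions, definable choice, and $C^k$ cell decomposition;
- uniform bounds on the number of components in a definable family;
- $\dim\partial A<p$ for definable $A\subset\mathbb R^p$;
- polynomial growth of definable functions of one variable.

Moreover, a definable subset of $\mathbb R^d$ of dimension at most $j$ is covered by finitely many graphs of Lipschitz definable maps $\mathbb R^j\to\mathbb R^{d-j}$, each in its own orthonormal coordinates. This follows from Lipschitz cell decomposition [24] and McShane's extension formula. We write $d_Z$ for the distance to a nonempty set $Z$.

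A map $\tilde x(t)$ is *tame* if every definable set contains $\tilde x(t)$ either for all large $t$ or for no large $t$. Every real definable function then has a limit in $[-\infty,\infty]$ along $\tilde x$.

**Theorem D.1.** Let $f$ be analytic near $0\in\mathbb R^d$. Let $\varrho\ge0$ be definable and Lipschitz on $\mathbb R^d$, with $\varrho(0)=0$. Let $x(t)\to0$ be a $C^1$ curve with $\varrho(x(t))>0$ and $\int^\infty|x|^Ndt<\infty$ for some integer $N\ge1$. Suppose that a bounded definable $C^1$ function $E$, on an open set containing the curve, satisfies
$$|\dot x+\nabla f(x)|\le\varrho(x)\Big|\frac d{dt}E(x)\Big|,\qquad\varrho(x)|\nabla E(x)|\to0.$$
Then there is a tame $\tilde x$ with $|x-\tilde x|=o(\varrho(x))$.

### D.1 Derivative Bounds

Lemmas D.2 and D.3 correspond to Lemmas 2.2 and 4.2 of [17].

**Lemma D.2.** For every definable $g:\mathbb R^p\to\mathbb R$ with $p\ge1$, there is a nonempty closed definable $Z$ with $\dim Z<p$, off which $g$ is $C^3$ and $d_Z|\nabla g|\le C|g|$.

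*Proof.* Choose $Z$ so that on each component of its complement $g$ is $C^3$ and has constant sign, and, where $g\ne0$, all $\partial_i\log|g|$ and $\partial_i^2\log|g|$ have constant sign. Suppose that $d_Z|\partial_ig|>T|g|$ at $q$. Along one of the two segments of length $d_Z(q)/2$ from $q$ parallel to the $i$-th axis, $|\partial_i\log|g||$ does not decrease. The values of $g$ at its ends then differ by a factor of at least $e^{T/2}$. If this happened for all $T$, definable choice would give a definable function of exponential growth. ∎

A *type* on $\mathbb R^p$ is an ultrafilter of definable sets with no member of dimension less than $p$. A *germ* is a definable function on a member. Limits, inequalities, $O$ and $o$ for germs are taken along the type. Every real germ has a limit in $[-\infty,\infty]$, and is $C^3$ and of constant sign on an open member.

A *frame* consists of a type, a closed ball or unit sphere $B$, and a map
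$$\Theta(q,u)=c(q)+w(q)W(q,u)\in\mathbb R^d,\qquad u\in B,$$
where $c,w,W$ are definable and $C^2$, and the following hold uniformly in $u$.

- **(F1)** $w>0$, $\Theta\to0$, $w=O(|\Theta|)$ and $\varrho(\Theta)=O(w)$.
- **(F2)** $w|\nabla g|=O(|g|)$ for every germ $g$.
- **(F3)** $W$, $Dc$ and $\Gamma^{-1}$ are bounded, where $\Gamma=Dc^\top Dc+\nabla w\nabla w^\top$. Also $D_uW^\top D_uW=I+o(1)$.
- **(F4)** $Dc^\top W=-\tau\nabla w$, where $\tau=(|W|^2-1)/2$.

On a sphere, derivatives in $u$ are tangential. We fix a frame until Section D.3. By (F2), $\nabla w$ is bounded. For a bounded germ $g$, applying (F2) to $g-\lim g$ gives $w|\nabla g|\to0$.

A *gauge* is an expression $R(v)=Cw^N+\sum_\nu|Dg_\nu(q)v|$, with $C>0$ and finitely many bounded germs $g_\nu$. Sums and positive multiples of gauges are gauges, and
$$R(v)-R(v')=o(|v-v'|/w).\tag{11}$$

**Lemma D.3.** Let $G(q,u)$ be definable and $C^1$ on a relatively open subset of $\mathbb R^p\times B$. Uniformly in $u$:

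(a) $w|\nabla_qG|=O(|G|+|\nabla_uG|)$.

(b) If $G$ is bounded, some gauge satisfies $|D_qG\,v|\le(1+|\nabla_uG|)R(v)$ for all $v$.

*Proof.* Along any definable section $u=s(q)$,
$$D_qG=D[G(q,s(q))]-D_uG\,Ds.\tag{12}$$
For (a), truncate the ratio $w|\nabla_qG|/(|G|+|\nabla_uG|)$ at $1/w$, with $0/0=0$. Choose a section that attains at least half its supremum over $u$. On this section the ratio is bounded, by (12) and (F2). Since $1/w\to\infty$, (a) follows.

For (b), the covectors $D_qG/(1+|\nabla_uG|)$ form a bounded set for each $q$, by (a). Choose sections whose covectors form a basis of the span of this set, with at least half the supremal volume. By Cramer's rule, each covector in the set is a combination of these with coefficients at most $2$ in absolute value. By (12), each basis covector is dominated by a gauge. ∎

### D.2 Motion in a Frame

A *lift* is a $C^1$ path $(q,u)$ on a compact time interval $I$ with $x=\Theta(q,u)$. A statement holds for *late lifts* if it holds whenever $I\subset[T,\infty)$ and $q(I)\subset U$, for some time $T$ and some member $U$ of the type. Constants do not depend on the lift, and $o(1)$ can be made arbitrarily small by the choice of $T$ and $U$. Put
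$$F=f\circ\Theta,\qquad\sigma=|\nabla_uF|/w^2,\qquad v_m=-\Gamma^{-1}\nabla m\quad\text{for a germ }m.$$

**Lemma D.4.** There is a gauge $R_0$ such that the following hold for late lifts.

(a) $|\dot u+\nabla_uF/w^2|\le R_0(\dot q)+o(\sigma)$.

(b) For each germ $m$, $\;|\dot q-v_m|\le Cw\big(\sigma+|F-m|/w^2+R_0(v_m)\big)$.

(c) Let $\psi(q,\ell)$ be bounded, definable and $C^1$ on an open set, with $\partial_\ell\psi>0$. For some gauge $R$, the function $\Psi=\psi(q,F)$ satisfies, wherever it is defined,
$$\dot\Psi\le-|\nabla_u\Psi|\big(\tfrac34\sigma-R(\dot q)\big)+R(\dot q).$$

*Proof.* Let $e=\dot x+\nabla f(x)$. Lemma D.3(b) for $E\circ\Theta$ gives
$$|\dot E|\le(1+Cw|\nabla E|)R(\dot q)+Cw|\nabla E||\dot u|.$$
Multiply by $\varrho/w$. By (F1) and the hypotheses of Theorem D.1,
$$|e|/w\le CR(\dot q)+o(|\dot u|).\tag{13}$$

For a tangent vector $(v,\xi)$, we have $d\Theta=H_v+w\,dW$, where $H_v=Dc\,v+(Dw\,v)W$. Let $(v',\xi')$ be another tangent vector. By (F4), $\langle H_v,H_{v'}\rangle=v^\top\Gamma v'$. Differentiating (F4) gives
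$$\langle H_v,dW'\rangle=-\langle D^2c[v,v'],W\rangle-\tau D^2w[v,v']=:S(v,v').$$
The form $S$ is symmetric, so
$$\langle d\Theta,d\Theta'\rangle=v^\top\Gamma v'+2wS(v,v')+w^2\langle dW,dW'\rangle.\tag{14}$$
The entries of $Dc$ and $\nabla w$ are bounded germs, so $|S(v,v')|\le R(v)|v'|$ after enlarging $R$. By Lemma D.3, we may also assume $|D_qWv|\le R(v)$, and $w|D_qW|=O(1)$.

Pair $\dot x=-\nabla f+e$ with $d\Theta(0,\xi')$. By (13), (14) and (F3),
$$\dot u+\nabla_uF/w^2=O(R(\dot q))+o(|\dot u|),$$
which gives (a). Pairing with $d\Theta(v',0)$ gives $|\Gamma\dot q+\nabla_qF|\le Cw(\sigma+R_0(\dot q))$. Apply Lemma D.3(a) to $F-m$, and use (11) to replace $R_0(\dot q)$ by $R_0(v_m)$. This proves (b). Part (c) follows from (a) and Lemma D.3(b), since $\nabla_u\Psi$ is a positive multiple of $\nabla_uF$. ∎

**Lemma D.5.** There are germs $\ell_1<\dots<\ell_k$, called *critical levels*, such that $\ell_1\le F\le\ell_k$ and
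$$\min_\nu|F-\ell_\nu|\le Cw^2\sigma.$$
Each band $\ell_\nu<\ell<\ell_{\nu+1}$ either contains no value of $F$, or carries a function $\psi$ as in Lemma D.4(c) with $|\nabla_u\Psi|\ge1$.

*Proof.* Choose a definable minimizer $u^*(q,\ell)$ of $|\nabla_uF|$ on each nonempty level set $\{F(q,\cdot)=\ell\}$. By cell decomposition, choose the $\ell_\nu$ so that each band is outside or inside the range of $F(q,\cdot)$. On bands of the second kind, arrange that $u^*$ is $C^2$ and that all coordinates of $\partial_\ell u^*$ and $\partial_\ell^2u^*$ have constant sign.

Differentiating $F(q,u^*)=\ell$ and using minimality gives $|\nabla_uF|\,|\partial_\ell u^*|\ge1$ on the whole level set. Take for $\psi$ the signed sum of the coordinates of $u^*$ with $\partial_\ell\psi=\|\partial_\ell u^*\|_1$. Each coordinate is bounded and has a monotone derivative of constant sign. Hence $|\partial_\ell u^*|\le C/\min_\nu|\ell-\ell_\nu|$, which proves the displayed bound. ∎

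Call germs $m,m'$ *close* if $|m-m'|\le w^2R(v_m)$ for some gauge $R$. By (F2) and (11), for every gauge,
$$|v_m-v_{m'}|=O(|m-m'|/w),\qquad R(v_m)-R(v_{m'})=o(|m-m'|/w^2).\tag{15}$$
It follows that closeness is an equivalence relation with convex classes. If $m,m'$ are not close, then $w^2R(v_m)=o(|m-m'|)$ for every gauge.

**Lemma D.6.** Suppose that $m<m'$ are not close, and put $\Xi=(F-m)/(m'-m)$. Let $K\subset(0,1)$ be compact and contain none of the limits of $(\ell_\nu-m)/(m'-m)$. On late lifts, $\dot\Xi<0$ whenever $\Xi\in K$.

*Proof.* Put $\lambda=(m'-m)/w^2$. When $\Xi\in K$, Lemma D.5 gives $\lambda=O(\sigma)$, so $|\nabla_u\Xi|=\sigma/\lambda$ is bounded below. Lemma D.4(b) gives $|\dot q-v_m|=O(w\sigma)$. Thus $R(\dot q)=R(v_m)+o(\sigma)=o(\sigma)$ for each gauge. Apply Lemma D.4(c) on $\{0<\Xi<1\}$. ∎

Choose representatives $m_1<\dots<m_J$ of the closeness classes of the critical levels. Put $\Xi_i=(F-m_i)/(m_{i+1}-m_i)$. *Zone $i$* is defined by $\Xi_{i-1}\ge1/3$ and $\Xi_i\le2/3$, omitting undefined conditions.

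**Lemma D.7.** On late lifts, $\dot\Xi_i<0$ whenever $\Xi_i\in[1/3,2/3]$. There is a constant $C_0$ such that every late lift that stays in zone $i$ satisfies
$$\int_I\big(|\dot u|+|\dot q-v_{m_i}|/w\big)\,dt\le C_0.$$
Consequently, if a whole tail of $x$ lifts and $q(t)$ eventually lies in each member of the type, then $u(t)$ converges.

*Proof.* No ratio $(\ell_\nu-m_i)/(m_{i+1}-m_i)$ has its limit in $(0,1)$, so the first claim follows from Lemma D.6. A lifted tail therefore ends in one zone, and the last claim follows from the second.

For the second claim, write $m=m_i$. Choose $R_1\ge R_0$ such that $|\ell_\nu-m|\le w^2R_1(v_m)$ for all critical levels close to $m$. Every other critical level satisfies $|F-m|\le3|F-\ell_\nu|$ in the zone. Lemmas D.5 and D.4(b) give
$$|F-m|/w^2+|\dot q-v_m|/w\le C(\sigma+R_1(v_m)).\tag{16}$$
For every gauge $R\ge R_1$, we obtain
$$R(\dot q)\le2R(v_m)+o(\sigma),\qquad\int_I\big(R(v_m)+R(\dot q)\big)\le C+o(1)\int_I\sigma.\tag{17}$$
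The first bound follows from (11) and (16). For the second, if $g$ is a bounded germ then $Dg\,v_m$ has constant sign, so
$$\int_I|Dg\,v_m|\le2\sup|g|+o(1)\int_I(\sigma+R_1(v_m)).$$
Sum over the germs in $R$, use $\int_Iw^N\le C$ from (F1), and absorb the term in $R_1$.

Let $R_2\ge R_1$ serve in Lemma D.4(c) for all the functions $\psi$ of Lemma D.5. Put $a=MR_2(v_m)$, with $M$ a large constant. We bound $\int_I\sigma$ in two regions.

*The region $|F-m|>w^2a$.* For large $M$, (16) and (17) give $R_2(\dot q)\le\sigma/8$ here, so $\dot\Psi\le-\sigma/2$. If $F$ exceeds $m+w^2a$ in the zone, then all levels from $m+w^2a$ to the top of the zone lie in one band. Consider the bounded function $\psi(q,\max(F,m+w^2a))$ for that band. Its time derivative is at most $-\sigma/2$ when $F>m+w^2a$. At almost every other time, it equals the derivative of the bounded germ $\psi(q,m+w^2a)$. By (17), the integral of $\sigma$ over $\{F>m+w^2a\}$ is at most $C+o(1)\int_I\sigma$. The part below $m-w^2a$ is treated in the same way.

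*The region $|F-m|<2w^2a$.* Put $Y=(F-m)/(w^2a)$, so that $|\nabla_uY|=\sigma/a$. Lemma D.4(c) gives a gauge $R_3\ge MR_2$ with
$$a\dot Y\le-\tfrac34\sigma^2+(\sigma+a)R_3(\dot q).$$
Let $a'=R_3(v_m)\ge a$. By (17), $a\dot Y\le-\sigma^2/2+Ca'^2$, and hence
$$(a/a')\dot Y\le-\sigma+Ca'.$$
Truncate $Y$ to $[-2,2]$ and integrate by parts over $I$. As $a/a'$ is a bounded germ, (17) again bounds the integral of $\sigma$ over this region by $C+o(1)\int_I\sigma$.

The two regions cover $I$, so $\int_I\sigma\le C$. Now use (16), (17) and Lemma D.4(a). ∎

### D.3 Proof of Theorem D.1

**Step 1: induction on dimension.** For a nonempty definable $X$, put $\delta_X=d_X+\varrho$. Call $X$ *good* if some tame $\tilde x$ satisfies $|x-\tilde x|=o(\delta_X(x))$. We show by induction on $j=\dim X$ that every $X$ is good. The theorem is the case $X=\mathbb R^d$.

If $Z$ is good, then $\delta_X(x)/\delta_Z(x)$ has a limit in $[0,\infty]$, because both functions are definable and Lipschitz. If the limit is positive, $X$ is good. In particular, subsets and finite unions of good sets are good.

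We may therefore assume that $X$ is the image of a Lipschitz definable map $c(b)=(b,\varphi(b))$, $b\in\mathbb R^j$. We may assume that $c(0)=0$, since otherwise $\tilde x=0$ works. We may also assume that $\delta:=\delta_X(x)$ is $o(\delta_Z(x))$ whenever $\dim Z<j$.

Let $\bar b$ be the first $j$ coordinates of $x$, so that $|x-c(\bar b)|=O(\delta)$. From now on, $Z$ ranges over nonempty definable subsets of $\mathbb R^j$ of dimension less than $j$. Since $\delta_{c(Z)}(x)\le C\delta+Cd_Z(\bar b)$, we have
$$\delta_{c(Z)}(x)=O(d_Z(\bar b)),\qquad\delta=o(d_Z(\bar b)).\tag{18}$$
Given a definable $A\subset\mathbb R^j$ with $j\ge1$, take $Z=\partial A\cup\{0\}$. The set $c(Z)$ is good, so $\bar b$ is within $o(d_Z(\bar b))$ of a tame map. Its membership in $A$ is thus eventually constant. Hence $\bar b$ is tame, and by (18) the sets that eventually contain it form a type $\mathfrak q$. For $j=0$ this is trivial.

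If $j=d$ we are done, so let $j<d$. By Lemma D.2, a displacement of $\bar b$ that is $o(d_Z(\bar b))$ for all $Z$ preserves the type and changes each germ by a factor $1+o(1)$.

**Step 2: coordinates.** Let $\mathsf N(b)$ be a matrix of germs whose columns form an orthonormal basis of the normal space of $X$. Put $\varrho_0=\varrho\circ c$, so that $\varrho_0(\bar b)=O(\delta)$.

Call a positive germ $w$ *admissible* if $\varrho_0=O(w)$ and $\limsup\delta/w(\bar b)>0$. Ratios of germs have limits, so $w\to0$ and, by (18), $w=o(d_Z)$ for all $Z$. Lemma D.2 then gives $w|\nabla g|=o(|g|)$ for every germ $g$. In particular $\nabla w\to0$. Following [17], put
$$V=Dc\,(Dc^\top Dc)^{-1}\nabla w,\qquad W=\mathsf Nu-\tau V,\qquad\tau=\frac{|u|^2-1}{1+\sqrt{1-|V|^2(|u|^2-1)}}.$$
Then $V\to0$, $|W|^2=1+2\tau$ and $Dc^\top W=-\tau\nabla w$. So $c+wW$ is a frame over $\mathfrak q$ on any fixed ball. We call it the *ball frame of scale $w$*.

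Consider the maps
$$\Theta_0(b,z)=c(b)+\mathsf N(b)z,\qquad\Theta_w(b,z)=c(b)+w(b)W(b,z/w(b)).$$
Within distance $O(\delta)$ of $(\bar b,0)$, the derivative of $\Theta_0$ is $(Dc(\bar b),\mathsf N(\bar b))+o(1)$, a bounded matrix with bounded inverse. By the contraction form of the inverse function theorem, $x(t)$ has a unique preimage $(b,z)$ there for large $t$, and this preimage is $C^1$ in $t$. Put $r=|z|$. Then $\delta\asymp r+\varrho_0(b)$.

Within distance $O(w)$ of $(\bar b,0)$, both maps satisfy this derivative estimate, and they differ by $o(w)$. So at large times with $r=O(w)$, the curve also lifts to the ball frame, with $|u|=r/w+o(1)$ and with base point eventually in each member of $\mathfrak q$. Since $\tau=0$ on $|u|=1$, the two preimages coincide when $r=w(b)$.

**Step 3: the case of a comparable scale.** Suppose that $0<\limsup\delta/w<\infty$ for some positive germ $w$. Then $w$ is admissible, and a tail of $x$ lifts to a ball frame. By Lemma D.7, $u\to u_\infty$. The map $\tilde x=\Theta(q,u_\infty)$ is tame, and $|x-\tilde x|=o(w)$. The ratio $\delta/w=\delta_X(\tilde x)/w(q)+o(1)$ has a limit, which must be positive. So $X$ is good.

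**Step 4: the remaining case.** Otherwise every positive germ belongs to one of
$$\mathcal L=\{w:\limsup\delta/w=\infty\},\qquad\mathcal U=\{w:\delta/w\to0\}.$$
Both classes are closed under positive multiples, and each germ in $\mathcal L$ is $o$ of each germ in $\mathcal U$. Moreover, $1,d_Z\in\mathcal U$ and $\varrho_0\in\mathcal L\cup\{0\}$. By cell decomposition, the sets
$$\{(b,r):b\in U,\ w_-(b)<r<w_+(b)\},\qquad U\in\mathfrak q,\quad w_-\in\mathcal L\cup\{0\},\quad w_+\in\mathcal U,$$
generate a type $\mathfrak p$.

Along $\mathfrak p$ we have $w_-=o(r)$, $r=o(w_+)$ and $r=o(d_Z)$. Each generating set therefore contains the ball of radius $r/2$ about every point $(b,r)$ of some smaller member. Lemma D.2 now gives (F2) with scale $r$. Thus $c(b)+r\mathsf N(b)u$, with $|u|=1$, is a frame over $\mathfrak p$, with $\tau=0$ and $\Gamma=\operatorname{diag}(Dc^\top Dc,1)$. We call it the *sphere frame*.

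Step 5 shows that $r/w\to\infty$ along the curve for every $w\in\mathcal L$. It follows that $(b(t),r(t))$ eventually lies in each member of $\mathfrak p$. (If $\mathcal L$ is empty, then $r\asymp\delta>0$.) By Lemma D.7, $z/r\to u_\infty$. The tame map $c(b)+r\mathsf N(b)u_\infty$ is within $o(\delta)$ of $x$, so $X$ is good.

**Step 5: the curve cannot keep returning to a scale in $\mathcal L$.** Suppose that $r/w\not\to\infty$ for some $w\in\mathcal L$. Let $m_i$, $\Xi_i$, $J$ and $C_0$ refer to the sphere frame, and write $v_i=v_{m_i}=(v_i^b,v_i^r)$. For some $w_0\in\mathcal L$, Lemma D.7 and the first estimate of (15) for these germs apply on a generating set with lower boundary $w_0$. Replace $w$ by a large multiple of $\max(w,w_0,\varrho_0)$. Then $w$ is admissible, and
$$\liminf r/w<1,\qquad\limsup r/w=\infty.\tag{19}$$

Define $\omega_i(b,r)=D\log(r/w)\,v_i$. Multiplying $w$ by a constant does not change $\omega_i$. The signs of the $\omega_i$ change only at finitely many germs $r=r_\nu(b)$. Enlarge $w$ by a constant factor so that each $r_\nu/w$ tends to $\infty$ or to a limit less than $1$. Each $\omega_i$ then has one fixed sign on all annuli $w\le r\le sw$ with $s$ constant. On each such annulus, $|D\log(r/w)|\le2/r$ along $\mathfrak q$.

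Call $(i,i')$ *opposed* if $\omega_i>0>\omega_{i'}$. For such a pair, (15) gives
$$0<\omega_i\le C\lambda,\qquad\lambda:=|m_i-m_{i'}|/r^2.\tag{20}$$
Call an opposed pair *blocked* if, for some real $s\ge1$, the germs $m_i(b,sw)$ and $m_{i'}(b,sw)$ are not close in the ball frame of scale $sw$ and radius $2$.

*Blocked pairs.* By transitivity, some consecutive germs $m_\nu(b,sw)$ and $m_{\nu+1}(b,sw)$ between these two are not close. Form the function $\Xi$ of Lemma D.6 from them. Define a function of time by this $\Xi$ when $r\le sw$, and by $\Xi_\nu$ when $r\ge sw$. By Step 2 the definitions agree at $r=sw$.

For all but finitely many $\kappa\in[1/3,2/3]$, Lemmas D.6 and D.7 show that at large times this function can meet $\kappa$ only by crossing it strictly downward. It therefore ends strictly on one side of $\kappa$.

Fix one $\kappa$ that works for all blocked pairs, and let $s_0\ge1$ exceed all their chosen values of $s$. The levels $\Xi_\nu=\kappa$ divide the sphere frame into $J$ closed *strips*, with strip $i$ inside zone $i$. We have shown that the two strips of a blocked pair cannot both be visited with $r\ge s_0w$ at arbitrarily large times.

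*Unblocked pairs.* Fix $s\ge1$, and put $w'=sw$ and $\mu(b)=m_i(b,w')$.In the ball frame of scale $w'$, the chain rule gives
$$-\nabla\mu=\Gamma v_i^b+w'\omega_i\nabla w'.$$
By (20), $v_\mu=v_i^b+O(w'\lambda)$. For an unblocked pair, closeness and (11) therefore give a gauge on the base with
$$\lambda\le R(v_i^b)\quad\text{at }r=sw.\tag{21}$$

We extend (21) to a long annulus. For each unblocked pair, consider the two sets $\{r:\lambda\le a\pm\langle p,v_i^b\rangle\}$. The total number of their boundary points has a bound $n_0$ independent of $b$, $a\in\mathbb R$ and $p\in\mathbb R^j$. Let $\log L=J(2C_0+1)$.

A single gauge $R=Cw^N+\sum_\nu|Dg_\nu\,\cdot\,|$ satisfies (21) for all unblocked pairs at all the radii $s_0L^kw$, $0\le k\le2n_0+1$. For each of these finitely many cases, the vector $(Dg_\nu v_i^b)_\nu$ is zero or has a limiting direction. Choose real coefficients $(t_\nu)$ orthogonal to none of these directions, and let $g$ be a large multiple of $\sum_\nu t_\nu g_\nu$. Then $\lambda\le Cw^N+|Dg\,v_i^b|$ at all these radii.

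Take $a=Cw^N$ and $p=\nabla g$. One of the $2n_0+1$ closed intervals between consecutive radii contains no boundary point. So, on a member of $\mathfrak q$, there is an annulus $\mathcal C=\{s_1w\le r\le Ls_1w\}$ with $s_1\ge s_0$ on which
$$\lambda\le Cw^N\pm Dg\,v_i^b\tag{22}$$
for every unblocked pair, with a sign that depends only on the pair.

*The contradiction.* By (19), the curve traverses $\mathcal C$ in both directions at arbitrarily large times. By Lemma D.7, each traversal splits into at most $J$ intervals, each in a single strip. On an interval in strip $i$, the change of $\log(r/w)$ differs from $\int\omega_i\,dt$ by at most $2C_0$.

Hence each outward traversal contains an interval $I$, in some strip $i$, with $\int_I\omega_i\ge1$. Each inward traversal visits some strip $i'$ with $\omega_{i'}<0$. Choose $i$ and $i'$ that each occur infinitely often. This pair is opposed, and it cannot be blocked. By (20), (22) and Lemma D.7,
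$$1\le C\int_I\lambda\,dt\le C\Big(\int_Iw^Ndt+\operatorname{osc}_Ig(b(t))+C_0\sup_Ir|\nabla g|\Big).$$
As $I$ moves to infinity, each term on the right tends to zero. Indeed, $w\le r=O(|x|)$, the bounded germ $g$ has a limit, and $r|\nabla g|\le Ls_1w|\nabla g|\to0$. This contradiction completes the proof. ∎
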